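\documentclass[11pt]{article}
\usepackage{geometry,amsthm,amsmath,amssymb,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\rd}{\mathrm{d}}

\title{Positive maximal Lyapunov exponents of smooth dissipative or Hamiltonian three-dimensional flows are generically attained on equilibria or periodic orbits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a smooth flow on a compact three-dimensional state space whose divergence is either everywhere negative or identically zero. Suppose that its maximal Lyapunov exponent among all trajectories is positive and is not attained at an equilibrium. We prove that an arbitrarily $C^\infty$-small change of speed, which leaves every orbit in place, makes a single hyperbolic periodic orbit attain the maximum. This property then persists under all $C^3$-small perturbations of the vector field. No hyperbolicity is assumed. It follows that a positive maximal exponent is $C^\infty$-generically attained on an equilibrium or a periodic orbit, both for volume-contracting ODEs in three variables and for Hamiltonian systems with two degrees of freedom on a compact regular energy surface. These classes contain the Lorenz and H\'enon--Heiles systems, for which convex upper bounds on the maximal exponent have been observed to be saturated by such orbits.
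\end{abstract}

\section{Introduction}

The trajectory of an ODE along which perturbations grow fastest is often a simple one. Oeri and Goluskin \cite{OG} used polynomial optimization to compute convergent upper bounds on the largest Lyapunov exponent (LE) among all trajectories. Their bounds were saturated by an equilibrium in the Lorenz system and, to five digits, by a short periodic orbit in the H\'enon--Heiles system. Periodic maximizers appeared again in \cite{PG}. Agreement with such an orbit is how one recognizes that a bound is sharp, yet convex duality guarantees only a maximizing invariant measure. The present work shows that the observed behavior is generic in both classes of systems studied in \cite{OG}.

Let $M$ be a compact oriented three-dimensional manifold, possibly with boundary, and consider
\begin{equation}
\tfrac{\rd}{\rd t}x(t)=f(x(t)),\qquad x(0)=x_0\in M.
\end{equation}
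Throughout, vector fields are smooth ($C^\infty$) and point strictly inward on $\partial M$. If $y(t)$ solves the linearized equation along $x(t)$, the \emph{maximal LE} is
\begin{equation}
\mu^*(f)=\sup_{x_0\in M,\ |y(0)|=1}\ \limsup_{t\to\infty}\frac1t\log|y(t)|.
\end{equation}
Call $f$ \emph{locked} if it has a hyperbolic periodic orbit with the following property: for every vector field sufficiently $C^3$-close to $f$, the continuation of this orbit attains the maximal LE, and no other ergodic measure does.

\begin{thm}\label{main}
Suppose that, for some smooth volume form, either $\dv f<0$ on $M$ or $\dv f=0$ on $M$. Suppose also that $\mu^*(f)$ is positive and is not attained at an equilibrium. Then for every finite $r$ there are smooth positive functions $\tau$, arbitrarily $C^r$-close to $1$, such that $f/\tau$ is locked.
\end{thm}

That optimal orbits are typically periodic was conjectured for time averages by Hunt and Ott \cite{HO} and by Yuan and Hunt \cite{YH}. Eden's conjecture \cite{Eden,PG} is a related statement about Lyapunov dimension, and \cite{Bochi} surveys the problem for LEs. For uniformly hyperbolic dynamics, generic periodicity is known for averages of Lipschitz and $C^1$ functions \cite{Contreras,HLMXZ}, including under joint perturbation of the dynamics \cite{HHJL}. There are probabilistic versions on shift spaces \cite{BZ,HKL}. Smoother perturbations require other methods, and Gao, Shen and Zhang \cite{GSZ} treated them over analytic expanding circle maps. For LEs, the closest result we know is that of Huang, Xu and Yang \cite{HXY}, for expanding circle maps in the $C^2$ topology. The corresponding $C^1$ statement is false \cite{JM}. Theorem~\ref{main} holds in the $C^\infty$ topology, and it allows equilibria, homoclinic tangencies and elliptic islands. Its conclusion is also stronger than approximation of $\mu^*$ by periodic orbits, which is what closing arguments such as Katok's \cite{Katok} provide.

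The proof has two ingredients. The first is that maximizing an LE produces its own hyperbolicity. Starting from a nearly optimal auxiliary function, as in \cite{OG}, we show that after a small change of speed all maximizing measures lie in one horseshoe. The second is an arithmetic obstruction on that horseshoe. After a random smooth perturbation, the maximizing measure gives every word a rational frequency. A twist condition, however, makes an aperiodic maximizer isomorphic to an interval exchange, and an aperiodic interval exchange has an irrational length. The use of transversality to obtain this ordered structure follows the idea of the Sturmian-like sets of \cite{GSZ}; see also \cite{LOT} for twist conditions. When volume is preserved, the twist is an average over the unknown maximizer, and we control it by counting optimal cycles in graphs.

Section~\ref{sec:loc} localizes the maximizing measures. Section~\ref{sec:horse} solves the problem on a horseshoe and proves Theorem~\ref{main}. Section~\ref{sec:app} deduces the genericity statements, and Section~\ref{sec:con} offers conclusions. The appendix proves a closing lemma. The letters $C$ and $c$ denote positive constants that may change between formulas.

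\section{Localizing the maximal LE}\label{sec:loc}

Section~\ref{sec:var} recalls the variational description of $\mu^*$. Section~\ref{sec:aux} constructs exact auxiliary functions on the supports of maximizing measures, with bounds that are uniform under perturbation. Section~\ref{sec:conf} uses them to confine the maximizers.

\subsection{Maximizing measures and changes of speed}\label{sec:var}

Fix a Riemannian metric inducing the volume form. Let $Z$ be the bundle of tangent lines to $M$, with points $p=(x,z)$, where $z$ is a unit vector defined up to sign. The ODE induces a semiflow $\varphi_t$ on $Z$ with generator $\hat f$. The logarithmic growth rate of a tangent vector is $\Phi(x,z)=\langle z,\nabla_zf\rangle$, and
\begin{equation}\label{dual}
\mu^*(f)=\max_m\int\Phi\,\rd m=\inf_{V\in C^\infty(Z)}\max_Z\,(\Phi+\hat f\cdot\nabla V),
\end{equation}
where $m$ ranges over invariant probability measures on $Z$ \cite{OG,TGD}. The infimum is approached by $V=\int_0^T(1-t/T)\,\Phi\circ\varphi_t\,\rd t$ as $T\to\infty$. Measures attaining the maximum are \emph{maximizing}. Almost all their ergodic components are maximizing too.

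Call $f$ \emph{admissible} if $\dv f\le0$ for some smooth volume form, $\mu^*(f)>0$, and no equilibrium attains $\mu^*(f)$. Replacing $f$ by $f/\tau$, and multiplying the volume form by $\tau$, preserves the sign of the divergence. It also preserves orbits and Floquet multipliers. An ergodic measure $\nu$ on $M$ becomes $\tau\nu/\int\tau\,\rd\nu$, and its LEs are divided by $\int\tau\,\rd\nu$.

\subsection{Auxiliary functions on maximizing sets}\label{sec:aux}

Fix an admissible $f$ and write $\beta=\mu^*(f)$. Define
\[
w(x,z)=|f(x)\wedge z|.
\]
Along an orbit, $w$ changes by the ratio of an area expansion to a length expansion. Hence $\{w=0\}$ is invariant, and elsewhere $\log w$ has a bounded time derivative. When we consider a nearby field $f'$, the symbols $\varphi_t,\Phi,w$ refer to $f'$, while $\beta$ stays fixed.

Say that a segment $\varphi_tp$, $0\le t\le T$, of an orbit defined for all real times is \emph{$(K,\eta)$-regular} if
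\begin{equation}\label{reg}
\Big|\int_I(\Phi-\beta)\,\rd t\Big|\le K+\eta|I|,\qquad
w(\varphi_tp)\ge e^{-K-\eta\min(t,T-t)}
\end{equation}
for all $t\in[0,T]$ and for $I=[0,t]$ and $I=[t,T]$. The next proposition is a version of Katok's closing lemma \cite{Katok} that allows passages near equilibria. It is proved in the appendix.

\begin{prop}\label{closing}
There are $\eta_0>0$ and a $C^3$-neighborhood of $f$ such that, for each $K$, there exist $T_0,\delta_0,C$ with the following property. Consider a $(K,\eta_0)$-regular segment of a field $f'$ in this neighborhood, with $T\ge T_0$ and $\delta=\dist(p,\varphi_Tp)\le\delta_0$. Then there is a periodic point $p'\in Z$, with a period within $C\delta$ of $T$, such that both the maximum and the integral of $\dist(\varphi_tp',\varphi_tp)$ over $[0,T]$ are at most $C\delta$. In particular, after enlarging $C$,
\begin{equation}\label{loop}
\int_0^T\big(\Phi(\varphi_tp)-\mu^*(f')\big)\,\rd t\le C\delta .
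\end{equation}
\end{prop}

\begin{prop}\label{aux}
The function $\mu^*$ is $C^3$-continuous at $f$. There is a constant $C$ such that the following holds for every $f'$ sufficiently $C^3$-close to $f$ and every ergodic maximizing measure $m$ of $f'$. On $\supp m$ we have $w\ge1/C$, and there is a $C$-Lipschitz function $V$ with $|V|\le C$ and
\begin{equation}\label{cob}
V(\varphi_Tp)-V(p)=\int_0^T\big(\Phi(\varphi_tp)-\mu^*(f')\big)\,\rd t .
\end{equation}
\end{prop}

\begin{proof}
\emph{Good points.} Fix $\eta<1/10$ small compared with $\eta_0$. By \eqref{dual} there is a smooth $V_0$ such that, for the field $f$,
\[
b_1=\beta+\eta^2-\Phi-\hat f\cdot\nabla V_0>0.
\]
Every maximizing measure of $f$ gives $b_1$ the mean $\eta^2$. An ergodic measure on $\{w=0\}$ either lies over an equilibrium or follows the flow direction, in which case its exponent is zero. So maximizing measures give $\{w=0\}$ no mass. They form a compact set, so Dini's theorem provides a continuous $b_2\ge0$, equal to $1$ near $\{w=0\}$, whose mean is less than $\eta^2$ for all of them. Fix $b=b_1+b_2$. For $f'$ near $f$ we have $b\ge1$ wherever $w\le c$, and on any orbit segment
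\begin{equation}\label{bcontrol}
\Big|\int_I(\Phi-\beta)\,\rd t\Big|\le C+\int_Ib\,\rd t+2\eta^2|I|.
\end{equation}

Call a point $p$ with a complete $f'$-orbit \emph{good} if the mean of $b(\varphi_tp)$ is at most $\eta$ on every time interval having $0$ as an endpoint. Good points form a closed set. A segment joining two good points is $(K,\eta_0)$-regular for a fixed $K$. Indeed, the first condition in \eqref{reg} follows from \eqref{bcontrol}. The second holds because an initial or final interval of length $t$ spends time at most $\eta t$ in $\{w\le c\}$, and $\log w$ changes at a bounded rate. By the maximal ergodic inequality, an invariant measure with $\int b\,\rd m<3\eta^2$ gives the good set mass at least $1-6\eta>0$.

\emph{Continuity.} Upper semicontinuity follows from \eqref{dual}. Take an ergodic maximizing measure of $f$, and apply Proposition~\ref{closing} to long close returns of a typical point to the good set. This gives periodic orbits whose exponents tend to $\beta$. They are hyperbolic, because $\beta>0$ and $\dv f\le0$, so they persist. This proves lower semicontinuity.

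It follows that $\int b\,\rd m<3\eta^2$ for all maximizing measures of all $f'$ near $f$. Moreover, there are $T_1,\gamma>0$ such that, for $f'$ near $f$, on every segment of length at least $T_1$ where $b$ has mean at least $\eta/2$, the mean of $\Phi-\mu^*(f')$ is at most $-\gamma$. Otherwise a limit of empirical measures would be maximizing for $f$ and would give $b$ a mean of at least $\eta/2$.

\emph{Upper bound.} Fix $f'$ and $m$, take an $m$-typical point $p$, and put
\[
S(t)=\int_0^t\big(\Phi(\varphi_up)-\mu^*(f')\big)\,\rd u .
\]
Then $S(t)/t\to0$. Call $t$ good if $\varphi_tp$ is good. Good times are unbounded in both directions. Let $(s,t)$ be a gap between good times. Each of its points is an endpoint of an interval on which the mean of $b$ exceeds $\eta$. Since $s$ and $t$ are good, this interval can be taken inside $[s,t]$. The two one-sided maximal inequalities give $t-s\le(2/\eta)\int_s^tb$. Therefore
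\begin{equation}\label{gap}
S(t)-S(s)\le C-\gamma(t-s)\qquad\text{on every gap.}
\end{equation}

Cover $Z$ by $N$ closed sets of diameter at most $\delta_0$. Between two good visits to the same set, $S$ increases by at most $C$, by \eqref{loop} or because the visits are less than $T_0$ apart. Now let $s<t$ be any good times. Pass from $s$ to the last good time $t_1\le t$ in the same covering set. Unless $t_1\ge t-1$, pass next to the first good time that is at least $t_1+1$. This second move consists of an interval of length at most $1$ and at most one gap. Repeat from there. No covering set is used twice, so
\begin{equation}\label{upper}
S(t)-S(s)\le C_1\qquad\text{for all good }s<t,
\end{equation}
with $C_1$ independent of $f'$ and $m$.

\emph{Lower bound.} Suppose that $S(t)-S(s)\le-C_1-1$ for some good $s<t$. Let $E_j$ be the closed set of points whose orbit contains such a pair during $[0,j]$. The orbit of $p$ spends an interval of time in some $E_j$. Since $p$ is typical, $m(E_j)>0$, so disjoint pairs of this kind occur with positive frequency. Together with \eqref{upper}, this contradicts $S(t)/t\to0$. Hence $S(t)-S(s)>-C_1-1$ for all good $s<t$. By \eqref{gap}, gaps have bounded length. Thus $|S|\le C$ and $w\ge1/C$ on the whole orbit.

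\emph{Lipschitz bound.} Every segment of the orbit is now regular, with a larger $K$. So \eqref{loop} and the boundedness of $S$ give
\begin{equation}\label{onesided}
S(t)-S(s)\le C\dist(\varphi_sp,\varphi_tp)\qquad\text{if }t-s\ge T_0 .
\end{equation}
Given $t$, choose $t_j\to\infty$ with $\varphi_{t_j}p\to\varphi_tp$. Then $\limsup S(t_j)\le S(t)$. Suppose that $S(t_j)\le S(t)-\eps$ for infinitely many $j$, and fix a large such $j$. By recurrence, the orbit contains infinitely many widely separated close copies of the segment $[t,t_j]$. Along each copy $S$ falls by at least $\eps/2$, and by \eqref{onesided} it rises by at most $\eps/4$ between copies. This contradicts boundedness, so $S(t_j)\to S(t)$. Applying \eqref{onesided} to $s$ and $t_j$ shows that it holds for all $s,t$, in either order. Hence $V(\varphi_tp)=S(t)$ is well defined and Lipschitz, and it extends to the orbit closure $\supp m$.
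\end{proof}

\subsection{Confining the maximizers}\label{sec:conf}

Apply Proposition~\ref{aux} to $f$ itself, and take a minimal subset $\hat X$ of $\supp m$, with projection $X\subset M$. On $\hat X$ the vector $z$ grows like $e^{\beta t}$, up to bounded factors, and $w\ge1/C$. Since $\dv f\le0$, the quotient of the tangent space by the plane spanned by $f$ and $z$ is uniformly contracted. So $X$ is a hyperbolic set without equilibria, and $\hat X$ is the graph of its unstable line field. By \eqref{cob}, every invariant measure on $\hat X$ is maximizing. Call any minimal hyperbolic set with this last property a \emph{maximizing minimal set}.

\begin{prop}\label{confine}
Let $f$ be admissible and let $X$ be a maximizing minimal set. Let $\rho\ge0$ be smooth with zero set $X$, and put $f_1=f/(1+\rho)$. For each neighborhood $U$ of $X$, all maximizing measures of all fields sufficiently $C^3$-close to $f_1$ are supported over $U$. If $X$ is a periodic orbit, then $f_1$ is locked.
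\end{prop}

\begin{proof}
By Section~\ref{sec:var}, $f_1$ is admissible and $\mu^*(f_1)=\beta$. Its maximizing measures are the invariant measures on the graph $\hat X$ of its unstable line field over $X$.

Suppose that $f_n\to f_1$ have ergodic maximizing measures whose supports leave a fixed neighborhood of the fibers over $X$. Extend the functions of Proposition~\ref{aux} to $Z$ with the same bounds. Along a subsequence these functions converge uniformly, and the supports converge to a compact invariant set $\Omega$. On $\Omega$ we have $w\ge1/C$, and \eqref{cob} holds for $f_1$ with a continuous $V$. In particular, all invariant measures on $\Omega$ lie on $\hat X$.

Take $p\in\Omega$ not over $X$. Its forward and backward limit sets meet $\hat X$, so they contain $\hat X$ by minimality. Hence there are regular segments through $p$, of lengths tending to infinity, whose two ends converge to the same point. By \eqref{cob} and Proposition~\ref{closing}, $f_1$ has periodic orbits with periods $T_j$ and logarithmic multipliers $\beta T_j+o(1)$ that pass within $o(1)$ of $p$. Since $\rho>0$ near the base point of $p$, these orbits have periods at most $T_j-c$ for $f$. Their multipliers are unchanged, so their exponents for $f$ eventually exceed $\beta$. This is a contradiction.

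For the last assertion, take $U$ to be an isolating neighborhood of the periodic orbit.
\end{proof}

\section{Periodic maximizers on a horseshoe}\label{sec:horse}

Section~\ref{sec:red} reduces Theorem~\ref{main} to a statement about a horseshoe. Sections~\ref{sec:rat} and~\ref{sec:iet} give the two incompatible conclusions about word frequencies. Section~\ref{sec:twist} establishes the twist condition needed for the second of them, and Section~\ref{sec:end} completes the proof.

\subsection{Reduction to a return map}\label{sec:red}

Let $f$ satisfy the hypotheses of Theorem~\ref{main}, and let $X$ be a maximizing minimal set. The function $\rho$ in Proposition~\ref{confine} can be scaled to be arbitrarily $C^r$-small. So we may assume that $X$ is not a periodic orbit, and we replace $f$ by $f_1$.

A minimal expansive flow is a suspension of a subshift \cite[Theorem A]{AR}, so local cross-sections of $X$ are totally disconnected. As in \cite{Bowen}, choose finitely many disjoint smooth transverse discs that meet every orbit of $X$ and whose boundaries miss $X$. The return map $g$ and return time $R$ are smooth near the trace of $X$ on these discs. This trace is a totally disconnected hyperbolic set. By shadowing \cite{Anosov}, it lies in a hyperbolic set $\Lambda$ that contains all orbits staying sufficiently near it and is conjugate to a subshift of finite type $(\Sigma,\sigma)$. The subshift is defined by allowing the words of $X$ of one large length, so it is infinite and transitive. We identify $\Lambda$ with $\Sigma$. By Proposition~\ref{confine}, for $\tau$ near $1$ all maximizing measures of $f/\tau$ lie over the suspension of $\Lambda$.

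Pass to a higher block presentation in which admissibility depends only on consecutive symbols and the cylinders $\Lambda_i=\{p:p_0=i\}$ have very small diameter. Let $A$ be the number of symbols. Let $J^u$ be the expansion factor of $g$ along the unstable direction, and put
\[
F=\log J^u-\beta R .
\]
A \emph{potential} is a function $G=F+\psi$ with $\psi$ of class $C^1$ on the discs. It is \emph{smooth} if $\psi$ is, and distances between potentials are measured on $\psi$. For invariant probability measures $\nu$ on $\Sigma$, write
\[
P(G)=\max_\nu\int G\,\rd\nu,\qquad D(\nu)=P(G)-\int G\,\rd\nu ,
\]
and call $\nu$ maximizing for $G$ if $D(\nu)=0$. Note that $P(F)=0$. Fix $r\ge3$.

\begin{prop}\label{horse}
There are smooth potentials arbitrarily $C^r$-close to $F$ that have a periodic maximizing measure.
\end{prop}

Give $\Sigma$ the metric $\lambda^{\min\{|k|:\,p_k\ne q_k\}}$. All H\"older exponents below depend only on $g$ and $\Lambda$, so we can fix $\lambda<1$ such that the H\"older functions we use are Lipschitz in this metric. We need three standard facts.

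\emph{Smooth indicators.} For a word $v$ of length $|v|=\ell$, let $[v]=\{p:p_0\cdots p_{\ell-1}=v\}$. Distinct cylinders of length $\ell$ are at distance at least $cC^{-\ell}$ in the discs. Hence the indicator of any union of them extends to a smooth function that is locally constant near $\Lambda$ and has $C^r$ norm at most $E^\ell$, where $E\ge1$ depends only on $r,g,\Lambda$. Write $\chi_v$ for this extension of the indicator of $[v]$.

\emph{The Ma\~n\'e lemma} \cite{Bousch,Jenkinson}. For every potential there is a Lipschitz function $u$ on $\Sigma$ with
\begin{equation}\label{mane}
G\le P(G)+u\circ\sigma-u .
\end{equation}
Equality holds on the support of every maximizing measure. The norm of $u$ is bounded when $\|\psi\|_{C^1}$ is bounded.

\emph{The Bressaud--Quas lemma} \cite{BQ}. For every nonempty subshift $Y\subset\Sigma$ there are periodic measures $\nu_L$, with periods $e^{o(L)}$, all of whose words of length $L$ occur in $Y$. If $Y$ is the support of a maximizing measure, then \eqref{mane} gives
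\begin{equation}\label{bq}
D(\nu_L)\le C\lambda^{L/2}.
\end{equation}

\subsection{Small entropy and rational frequencies}\label{sec:rat}

The first half of the next proof is an argument of Morris \cite{Morris}, adapted to smooth perturbations.

\begin{prop}\label{thin}
Let $\eps>0$. There are a smooth potential $G$, arbitrarily $C^r$-close to $F$, and a subshift of finite type $\Sigma'\subset\Sigma$ with at most $Ce^{\eps n}$ words of each length $n$, such that $\Sigma'$ supports all maximizing measures of all potentials sufficiently $C^1$-close to $G$.
\end{prop}

\begin{proof}
Choose an integer $k$ with $2E\lambda^{k/2}<1$, and take $\nu_{k\ell}$ as in \eqref{bq} for $F$. Let $\chi$ be the smooth indicator of the $e^{o(\ell)}$ cylinders of length $\ell$ that it visits. Put $G=F+(2E)^{-\ell}\chi$, which is within $2^{-\ell}$ of $F$ in $C^r$. Comparison with $\nu_{k\ell}$ shows that every maximizing measure of $G$ gives these cylinders mass at least $1-C(2E\lambda^{k/2})^\ell$. Its entropy on words of length $\ell$ is therefore $o(\ell)$. So for large $\ell$ all maximizing measures of $G$ have entropy at most $\eps/2$.

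By \eqref{mane}, there is $C_2$ such that, for $G'$ near $G$, all Birkhoff sums of $G'-P(G')$ are bounded in modulus by $C_2$ on the supports of its maximizing measures. Let $\Omega$ be the subshift of points along whose orbits this bound holds for $G$. Every invariant measure on $\Omega$ maximizes $G$, so $\Omega$ has topological entropy at most $\eps/2$. Let $\Sigma'$ allow exactly the words of $\Omega$ of length $L$. For large $L$ its entropy is less than $\eps$. As $G'\to G$, the supports above accumulate only on $\Omega$, so eventually they lie in $\Sigma'$.
\end{proof}

We next perturb at random, using product measures as in \cite{BZ}. Given weights $\eps_v>0$ with $\sum_v\eps_v\|\chi_v\|_{C^r}<\infty$, let the $t_v$ be independent and uniform on $[0,\eps_v]$, and put
\begin{equation}\label{random}
G_t=G+\sum_vt_v\chi_v .
\end{equation}

\begin{prop}\label{growth}
For every potential $G$, almost every $G_t$ has a unique maximizing measure $m$, and there is $C=C(t)$ such that
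\begin{equation}\label{quad}
\big|\nu[v]-m[v]\big|^2\le C\,(2A)^{|v|}\,\eps_v^{-1}D(\nu)
\end{equation}
for all words $v$ and invariant measures $\nu$. Moreover, $m[v]$ is rational for every $v$.
\end{prop}

\begin{proof}
Fix all coordinates except $t_v$. Then $P$ is a convex function of $t_v\in\R$ with slopes in $[0,1]$, so its second derivative is a measure of mass at most $1$. By the Hardy--Littlewood maximal inequality, for all $t_v$ outside a set of measure $C/B$, the derivative $P'(t_v)$ exists and
\[
P(t_v+h)\le P(t_v)+hP'(t_v)+Bh^2\qquad\text{for all }h\in\R .
\]
Take $B=B_0(2A)^{|v|}/\eps_v$. The probability that this fails for some $v$ is at most $C/B_0$, so almost surely it holds for all $v$ with some $B_0$. Any invariant $\nu$ satisfies $P(t_v+h)\ge P(t_v)-D(\nu)+h\nu[v]$. Optimizing over $h$ gives $|\nu[v]-P'(t_v)|^2\le4BD(\nu)$. This proves uniqueness and \eqref{quad}.

By \eqref{bq} and \eqref{quad}, the numbers $\nu_L[v]$ converge to $m[v]$ exponentially fast. They are rational with denominators $e^{o(L)}$. Consecutive terms must therefore be equal for large $L$, and $m[v]$ is rational.
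\end{proof}

\subsection{Twist and irrational frequencies}\label{sec:iet}

Write $C^{1+}$ for functions with H\"older first derivatives. The stable and unstable directions extend to invariant $C^{1+}$ line fields $e^s,e^u$ near $\Lambda$, tangent to the local invariant manifolds \cite[Appendix 1]{PT}. The curvature of the local unstable manifolds also has a $C^{1+}$ extension. All three statements follow from the $C^r$ section theorem \cite{HPS}, with a cutoff away from $\Lambda$. Indeed, if $J^s<1<J^u$ are the rates in an adapted metric, the graph transform contracts slopes by $J^s/J^u$ and curvatures by $J^s/(J^u)^2$. The base expansion is $J^u$ for $e^s$ and $1/J^s$ for the other two, so all three products are less than $1$.

Let $\omega$ be the area form on the discs obtained by contracting the volume form with $f$. With respect to $\omega$, we have $0<\det Dg<1$ if $\dv f<0$, and $\det Dg=1$ if $\dv f=0$. On a disc around each $\Lambda_i$ choose $C^{1+}$ coordinates $(x,y)$, with $x$ constant along $e^s$ and $y$ constant along $e^u$, such that $\omega=\varrho\,\rd x\wedge\rd y$ with $\varrho>0$. The map $g$ acts separately and monotonically on the two coordinates. Write a point of $\Lambda_i$ as $p=(a,c)$, with past $a=(p_k)_{k\le0}$ and future $c=(p_k)_{k\ge0}$. Then $x(p)$ is a continuous injective function of the future, and $y(p)$ is one of the past.

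Call a subshift $Y\subset\Sigma$ \emph{twisted} if there are a bounded function $h$ on $Y$ and $\delta>0$ such that, for $p,q\in Y$,
\begin{equation}\label{twist}
p_0=q_0,\quad p_{-1}\ne q_{-1},\quad 0<x(p)-x(q)<\delta
\quad\Longrightarrow\quad h(p)-h(q)\ge\delta .
\end{equation}

\begin{prop}\label{iet}
Let $Y$ be minimal, twisted and not a periodic orbit. Then every invariant probability measure $m$ on $Y$ gives some cylinder an irrational measure.
\end{prop}

\begin{proof}
Let $Y^+$ be the set of futures in $Y$, ordered by first symbol and then by $x$. It has no periodic points, and the projection of $m$ to it is nonatomic with full support. For symbols $i,j$ define the compact set
\[
Y_{ij}=\{c\in Y^+:c_0=j,\ ic\in Y^+\}.
\]
These sets cover $Y^+$. There is no infinite sequence in $Y\cap\Lambda_j$ with $x$ strictly monotone and with consecutive terms having different symbols at position $-1$. Along such a sequence, \eqref{twist} would make $h$ unbounded.

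Two consequences follow. First, $Y_{ij}\cap Y_{i'j}$ is finite for $i\ne i'$. Second, only finitely many gaps of $Y_{ij}$ contain points of $Y^+$, since otherwise we could alternate between points in these gaps and endpoints of the gaps. Thus $Y_{ij}$ is a finite union of disjoint closed order intervals of $Y^+$. Every clopen subset of $Y^+$ is a finite union of order intervals. We can therefore partition $Y^+$ into finitely many clopen order intervals $I$, each mapped by $\sigma$ monotonically onto an order interval.

The images cover $Y^+$ and overlap only in finite sets. Invariance of $m$ then shows that $\sigma:I\to\sigma I$ preserves measure. The map $c\mapsto m\{c':c'\le c\}$ sends $m$ to Lebesgue measure on $[0,1]$ and is injective off a countable set. It turns $\sigma$ into an interval exchange, possibly with flips, with lengths $m(I)$. Suppose that all cylinders have rational measure. Then these lengths have a common denominator $N$, and the exchange permutes the $N$ cells of length $1/N$ isometrically. Almost every point is then periodic, which is a contradiction.
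\end{proof}

\subsection{Creating twist}\label{sec:twist}

\subsubsection{The cost of exchanging futures}

For $p=(a,c)$ and $q=(b,d)$ in the same $\Lambda_i$, define the absolutely convergent sum
\begin{equation}\label{Delta}
\Delta(p,q)=\sum_{k\in\mathbb Z}\big[G(\sigma^k(a,c))+G(\sigma^k(b,d))-G(\sigma^k(a,d))-G(\sigma^k(b,c))\big].
\end{equation}
Constants and Lipschitz coboundaries contribute nothing to it. So \eqref{mane} gives
\begin{equation}\label{mono}
\Delta(p,q)\ge0\qquad\text{on the support of a maximizing measure.}
\end{equation}

Let $G$ be a smooth potential. It is a smooth function of position and unstable direction, so its derivative along unstable manifolds is a smooth function of position, direction and curvature. Hence there is a $C^{1+}$ one-form $\alpha_G$ near $\Lambda$ that vanishes on $e^s$ and agrees with $\rd G$ along the local unstable manifolds. Define the H\"older function $\kappa_G$ by $\rd\alpha_G=-\kappa_G\,\omega$. Define $\alpha_\psi$ and $\kappa_\psi$ in the same way for a smooth function $\psi$, so that $\kappa_{G+\psi}=\kappa_G+\kappa_\psi$. On $\Lambda$ we have $\kappa_{\chi_v}=0$.

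Let $Q(p,q)$ be the coordinate rectangle with opposite corners $p$ and $q$. Orient it so that its area $\omega(Q)$ has the sign of $(x(p)-x(q))(y(p)-y(q))$. By Stokes' theorem, the term $k=0$ in \eqref{Delta} is $\int_Q\kappa_G\,\omega$.

\begin{prop}\label{cross}
Let $G$ be a smooth potential, and let $n\ge1$ be the first index with $c_n\ne d_n$.
\begin{enumerate}
\item If $\dv f=0$ and $a_{-1}\ne b_{-1}$, then
\begin{equation}\label{crossC}
\Delta(p,q)=\omega(Q(p,q))\Big(\sum_{k=0}^{n-1}\kappa_G(\sigma^kp)+O(1)\Big).
\end{equation}
\item If $\dv f<0$, then uniformly as $n\to\infty$,
\begin{equation}\label{crossD}
\Delta(p,q)=(x(p)-x(q))\,\big(\Theta_G(a,b,c)+o(1)\big),
\end{equation}
where $\Theta_G$ is the H\"older function
\begin{equation}\label{Theta}
\Theta_G(a,b,c)=\sum_{k\ge1}\Big[\big((g^{-k})^*\alpha_G\big)(\partial_x)\Big]_{(b,c)}^{(a,c)}
+\sum_{k\ge0}\int_{y(b)}^{y(a)}(\kappa_G\circ g^k)\,(\det Dg^k)\,\varrho\,\rd y ,
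\end{equation}
with the integrals taken along $x=x(c)$.
\end{enumerate}
\end{prop}

\begin{proof}
For $0\le k<n$ the map $g^k$ takes $Q=Q(p,q)$ to $Q_k=Q(\sigma^kp,\sigma^kq)$. So the $k$th term of \eqref{Delta} is
\[
\int_Q(\kappa_G\circ g^k)(\det Dg^k)\,\omega .
\]
For $k\ge n$, pair the points having the same future. These terms sum to at most a constant times the height of $Q_{n-1}$. Its width is bounded below because $c_n\ne d_n$, so the sum is $O(|\omega(Q_{n-1})|)$. For $k<0$, pair the points having the same past. The $k$th term is the difference of the integrals of $(g^k)^*\alpha_G$ along the two unstable sides of $Q$. It is bounded by $|x(p)-x(q)|$ times a factor that is exponentially small in $|k|$.

In the first case, $\omega(Q_k)=\omega(Q)$ and the height of $Q$ is bounded below. So both outer sums are $O(|\omega(Q)|)$. The diameter of $Q_k$ is exponentially small in $\min(k,n-k)$, and $\kappa_G$ is H\"older. This gives \eqref{crossC}.

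In the second case, $\det Dg^k$ decays exponentially. After division by $x(p)-x(q)$, the sum over $k\ge n$ tends to zero. The other terms have an exponentially decaying bound and converge to those of \eqref{Theta}. This gives \eqref{crossD}. The terms of \eqref{Theta} decay exponentially and their H\"older constants grow at most exponentially, at rates independent of $G$. So $\Theta_G$ is H\"older, with an exponent independent of $G$.
\end{proof}

Formula \eqref{Theta} also defines $\Theta_\psi$ for smooth $\psi$, and $|\Theta_\psi|\le C\|\psi\|_{C^2}$. By \eqref{crossD}, $\Theta_\psi$ depends only on the values of $\psi$ on $\Lambda$. The proof shows that we may evaluate it using a separate smooth extension from each $\Lambda_i$.

\begin{prop}\label{maketwist}
Let $\eps$ be sufficiently small in terms of $r,g,\Lambda$, and let $G,\Sigma'$ be as in Proposition~\ref{thin}. There is a smooth potential $G'$, arbitrarily $C^r$-close to $G$, with the following property. Whenever $\sum_vt_v\chi_v$ converges in $C^\infty$ and is sufficiently $C^r$-small, the support of each maximizing measure of $G'+\sum_vt_v\chi_v$ is twisted.
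\end{prop}

\subsubsection{Proof when volume is contracted}

Let $\mathcal T$ be the compact set of triples $(a,b,c)$ with $(a,c),(b,c)\in\Sigma'$ and $a_{-1}\ne b_{-1}$. We first show that each triple has a smooth $\psi$ with $\Theta_\psi(a,b,c)\ne0$.

At most one preimage of $c$ under the one-sided shift is periodic, so we may assume that $c^*=a_{-1}c$ is not. Let $W$ be the local stable manifold corresponding to $c^*$, and let $\zeta$ be a smooth defining function for $W$. Take $\chi\in C_c^\infty(\R)$ with $\chi'(0)=1$. Put $\psi=\delta\chi(\zeta/\delta)$ on $\Lambda_{a_{-1}}$ and $\psi=0$ on the other cylinders. On the first of these,
\[
\alpha_\psi=\chi'(\zeta/\delta)\,\alpha_\zeta,\qquad
\rd\alpha_\psi=\chi'(\zeta/\delta)\,\rd\alpha_\zeta+\delta^{-1}\chi''(\zeta/\delta)\,\rd\zeta\wedge\alpha_\zeta .
\]
Since $e^s$ is Lipschitz and tangent to $W$, we have $\rd\zeta\wedge\alpha_\zeta=O(|\zeta|)$. So $\alpha_\psi$ and $\kappa_\psi$ stay bounded as $\delta\to0$, and they tend to zero off $W$. By dominated convergence, only times at which the future equals $c^*$ contribute to the limit of \eqref{Theta}.

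Since $c^*$ is not periodic, this happens at most once on each orbit. For $(a,c)$ it happens at time $-1$, and the contribution is nonzero. For $(b,c)$ it can happen only at a time $-k\le-2$, and then $c$ has period $k-1$. In that case, multiply $\zeta$ by a smooth positive function so that $\partial_x\zeta$ is the same at the two contributing points. The second contribution is then the first divided by the unstable multiplier of $c$ over $k-1$ steps. They cannot cancel, which proves the claim.

By compactness, there are smooth $\psi_1,\dots,\psi_N$ with $\max_i|\Theta_{\psi_i}|$ bounded below on $\mathcal T$. Consider $G'=G+\sum_is_i\psi_i$ for $s\in[0,1]^N$. Specifying $a,b,c$ to depth $n$ divides $\mathcal T$ into at most $Ce^{4\eps n}$ classes. On each class $\Theta_{G'}$ oscillates by at most $C\lambda^n$. So the set of $s$ for which $\Theta_{G'}$ vanishes somewhere on a given class has measure at most $C\lambda^n$. If $e^{4\eps}\lambda<1$, letting $n\to\infty$ shows that $\Theta_{G'}$ has no zero on $\mathcal T$ for almost every $s$. Choose a small such $s$.

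Let $G''$ be any smooth potential sufficiently close to $G'$. Then $|\Theta_{G''}|\ge\delta_1>0$ on $\mathcal T$. Choose a reference past $a^i$ for each symbol $i$, and put $h(a,c)=\Theta_{G''}(a,a^i,c)$ on $\Lambda_i$. Let $p=(a,c)$ and $q=(b,d)$ lie in the support of a maximizing measure and satisfy the hypotheses of \eqref{twist}, with $\delta$ small. Their futures agree for a long time, so $(b,c)\in\Sigma'$ and $(a,b,c)\in\mathcal T$. By \eqref{mono} and \eqref{crossD}, $\Theta_{G''}(a,b,c)\ge\delta_1$. Formula \eqref{Theta} is additive in the pair of pasts, so
\[
h(p)-h(q)=\Theta_{G''}(a,b,c)+o(1).
\]
This proves \eqref{twist}. \qed

\subsubsection{Proof when volume is preserved}

In view of \eqref{crossC}, we want the maximizing measure to give $\kappa$ a nonzero mean. The difficulty is that the maximizer moves when we perturb. We will show that it has too few possible positions to keep this mean at zero.

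At a critical point of a smooth function $\psi$ we have $\kappa_\psi=D^2\psi(\partial_x,\partial_y)/\varrho$, which can be prescribed freely. Gluing local choices over a clopen partition of $\Lambda$ gives a smooth $\psi$ with $\kappa_\psi\ge1$ on $\Lambda$. Take the weights $\eps_v=\delta(2AE)^{-|v|}$, and put
\[
G_{t,s}=G+s\psi+\sum_vt_v\chi_v,\qquad \kappa_s=\kappa_G+s\kappa_\psi,\qquad 0\le s\le\delta .
\]
The series has $C^r$ norm at most $\delta$. Choose $\delta$ so small that all maximizing measures lie in $\Sigma'$. We claim that for some $(t,s)$ the maximizer $m$ is unique and $\int\kappa_s\,\rd m\ne0$.

\emph{Step 1: nearly optimal words.} Let $n\ge8$ be a power of $8$. For each word $U$ of $\Sigma'$ of length $8n$, fix $p_U\in[U]$ and define
\[
G_{t,s}[U]=\sum_{n/2\le k<15n/2}G_{t,s}(\sigma^kp_U).
\]
Call two such words \emph{rivals} if they have the same first $n$ symbols and the same last $n$ symbols. Call $U$ \emph{nearly optimal} if $G_{t,s}[U]\ge G_{t,s}[U']-\lambda^{n/4}$ for all rivals $U'$. If $U$ occurs in the support of a maximizing measure, then \eqref{mane} gives this inequality with error $C\lambda^{n/2}$. So all such words are nearly optimal once $n$ is large.

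Fix $c_0\in(0,1/2)$ with $(2AE)^{c_0}\le\lambda^{-1/8}$, and let $j=\lfloor c_0n\rfloor$. Suppose that a word $v$ of length $j$ occurs in exactly one of two rivals. Then $G_{t,s}[U]-G_{t,s}[U']$ is affine in $t_v$ with a nonzero integer slope. As in the isolation lemma of \cite{MVV}, the probability that its modulus is at most $\lambda^{n/4}$ is at most
\[
2\lambda^{n/4}/\eps_v\le C\lambda^{n/8}.
\]
There are at most $Ce^{16\eps n}$ pairs of rivals. For small $\eps$, the Borel--Cantelli lemma gives the following for each $s$ and almost every $t$: for all large $n$, nearly optimal rivals have the same set of subwords of length $j$. A word of length $8n$ is covered by a bounded number of such subwords, and it has at most $8n$ of them. So each class of rivals contains at most $n^C$ nearly optimal words.

By Fubini's theorem, fix $t$ such that this conclusion and Proposition~\ref{growth} hold for almost every $s$. Let $m_s$ be the maximizer. For a power $n_0$ of $8$ and an integer $C_0$, let $I$ be the set of these $s$ for which the conclusions of this step hold for all $n\ge n_0$ and \eqref{quad} holds with constant $C_0$. Countably many sets $I$ cover almost all of $[0,\delta]$. It suffices to show that $\{s\in I:\int\kappa_s\,\rd m_s=0\}$ is a null set.

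\emph{Step 2: small sets of words.} Let $\cW_s(n_0)$ consist of all words of $\Sigma'$ of length $n_0$. Inductively, let $\cW_s(8n)$ consist of the nearly optimal words whose first and last $n$ symbols form words in $\cW_s(n)$. For $s\in I$, the set $\cW_s(T)$ contains all words of length $T$ in $\supp m_s$, and $|\cW_s(8n)|\le n^C|\cW_s(n)|^2$. Iterating,
\begin{equation}\label{small}
\log|\cW_s(T)|\le CT^{1/3}\qquad(s\in I,\ T=8^in_0).
\end{equation}
The set $\cW_s(T)$ is determined by the signs of at most $Ce^{2\eps T}$ affine functions of $s$. So it takes at most $Ce^{2\eps T}$ values as $s$ varies.

\emph{Step 3: few optimal cycles.} Fix one value $\cW=\cW_s(T)$ with $s\in I$, and let $N=|\cW|$. Form the directed graph whose edges are the words of $\cW$, each joining its prefix of length $T-1$ to its suffix of that length. There are at most $2N$ vertices. Weight each edge by the value of $G_{t,s}$ at a fixed point of $\Sigma$ having that word centered at the origin. The weights are affine in $s$.

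We count optimal cycles by the halving argument of Gusfield \cite{Gusfield}. Let $B_k(v,v';s)$ be the largest weight of a walk of length $k$ from $v$ to $v'$, when there is one. It is convex and piecewise affine in $s$, and
\[
B_k(v,v';s)=\max_{v''}\big[B_{\lfloor k/2\rfloor}(v,v'';s)+B_{\lceil k/2\rceil}(v'',v';s)\big].
\]
For convex functions, the number of affine pieces of a sum or a maximum is at most the total number of pieces of its arguments. Hence $B_k$ has at most $(4N)^{\lceil\log_2k\rceil}$ pieces. The largest mean weight of a cycle is the maximum of $B_k(v,v;s)/k$ over $v$ and $k\le N$. So there is a list of $\exp(C\log^2(2N))$ closed walks that contains an optimal one for every $s$.

If $s\in I$ and $\cW_s(T)=\cW$, the word frequencies of $m_s$ form a circulation on this graph, hence a convex combination of cycles. Mean weights approximate integrals of $G_{t,s}$ to within $C\lambda^{T/2}$. So an optimal closed walk defines a periodic measure $\nu$ with $D(\nu)\le C\lambda^{T/2}$. Combining the lists for all $\cW$ and using \eqref{small}, we obtain at most
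\begin{equation}\label{list}
C\exp\big(2\eps T+CT^{2/3}\big)
\end{equation}
periodic measures, one of which satisfies $D(\nu)\le C\lambda^{T/2}$ for each $s\in I$.

\emph{Step 4: the mean of $\kappa_s$.} Approximate $\kappa_s$ by a function of $2k+1$ consecutive symbols, and apply \eqref{quad} to the measure $\nu$ of Step 3. This gives
\[
\Big|\int\kappa_s\,\rd\nu-\int\kappa_s\,\rd m_s\Big|\le C\lambda^k+C\,(2A^2E)^{2k+1}\lambda^{T/4}.
\]
Taking $k$ to be a small multiple of $T$ bounds the right-hand side by $Ce^{-\gamma T}$, where $\gamma>0$ depends only on $\lambda,A,E$. For fixed $\nu$, the function $s\mapsto\int\kappa_s\,\rd\nu$ is affine with slope at least $1$. So the set of $s\in I$ with $\int\kappa_s\,\rd m_s=0$ is covered by intervals of length $Ce^{-\gamma T}$, and their number is at most \eqref{list}. If $2\eps<\gamma$, the total length tends to zero. This proves the claim.

Fix $(t,s)$ as in the claim, and let $G'$ be obtained by truncating the series in $G_{t,s}$ after many terms. For a small perturbation $G''$ of $G'$ of the kind in Proposition~\ref{maketwist}, we have $\kappa_{G''}=\kappa_s$ on $\Lambda$. All maximizing measures of $G''$ are weakly close to $m_s$, so they give $\kappa_s$ a nonzero mean of one sign. Suppose it is positive. Let $Y$ be the support of one of them. Every invariant measure on $Y$ is maximizing, so the Birkhoff sums of $\kappa_s$ tend to $+\infty$ uniformly on $Y$.

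Let $p,q\in Y$ satisfy the hypotheses of \eqref{twist} with a small $\delta$. By \eqref{mono} and \eqref{crossC}, $\omega(Q(p,q))>0$, so $y(p)>y(q)$. The difference is bounded below because $p_{-1}\ne q_{-1}$. Thus \eqref{twist} holds with $h=y$. If the sign is negative, take $h=-y$. \qed

\subsection{Completion of the proof}\label{sec:end}

\begin{proof}[Proof of Proposition~\ref{horse}]
Take $G'$ from Propositions~\ref{thin} and~\ref{maketwist}. Perturb it as in \eqref{random}, with weights so small that the series converges in $C^\infty$ and is $C^r$-small. By Proposition~\ref{growth}, some such potential has a unique maximizing measure $m$, with all cylinder measures rational. Every invariant measure on $\supp m$ is maximizing, so $\supp m$ is minimal. It is twisted by Proposition~\ref{maketwist}. By Proposition~\ref{iet}, it is a periodic orbit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
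After the reduction of Section~\ref{sec:red}, take $F+\psi$ from Proposition~\ref{horse}. We have $|P(F+\psi)|\le\|\psi\|_{C^0}$. Using bump functions in fixed flow boxes, choose a smooth $\tau$ such that the return time of $f/\tau$ near $\Lambda$ is
\[
R_\tau=R-\beta^{-1}\big(\psi-P(F+\psi)\big),\qquad\text{with }\|\tau-1\|_{C^r}\le C\|\psi\|_{C^r}.
\]
Then $\log J^u-\beta R_\tau=F+\psi-P(F+\psi)$. So the exponent $\int\log J^u\,\rd\nu\big/\int R_\tau\,\rd\nu$ of an ergodic measure $\nu$ on $\Lambda$ is at most $\beta$, with equality on a periodic orbit. For small $\psi$, all maximizing measures of $f/\tau$ lie over the suspension of $\Lambda$. Hence $f/\tau$ is admissible, and this periodic orbit is a maximizing minimal set for it. By Proposition~\ref{confine}, one more arbitrarily small change of speed makes the field locked.
\end{proof}

\section{Generic systems}\label{sec:app}

Section~\ref{sec:diss} applies Theorem~\ref{main} to volume-contracting systems, and Section~\ref{sec:ham} applies it to Hamiltonian systems.

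\subsection{Dissipative systems}\label{sec:diss}

Let $M\subset\R^3$ be a compact region with smooth boundary. Let $\mathcal D$ be the space of smooth inward-pointing vector fields on $M$ with $\dv f<0$. The Lorenz system on a large ellipsoid is an example.

\begin{cor}
Give $\mathcal D$ the $C^r$ topology, where $3\le r\le\infty$. There is an open set $\mathcal O\subset\mathcal D$ on which the maximal LE is attained at an equilibrium or on a periodic orbit, and whose closure contains every $f\in\mathcal D$ with $\mu^*(f)>0$. Polynomial vector fields are dense in $\mathcal O$.
\end{cor}

\begin{proof}
Let $\mathcal O$ be the interior of the set of fields with the stated property. It contains all locked fields in $\mathcal D$, so by Theorem~\ref{main} its closure contains all admissible ones. Suppose instead that an equilibrium attains $\mu^*(f)>0$. A small perturbation makes it nondegenerate and keeps it unstable, so that $\mu^*>0$ on a neighborhood of the perturbed field. Either this field lies in $\mathcal O$, or it is a limit of fields for which no equilibrium attains the maximum. Those fields are admissible, so in both cases it lies in $\overline{\mathcal O}$. The last assertion follows from polynomial approximation.
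\end{proof}

\subsection{Hamiltonian systems}\label{sec:ham}

Let $H$ be a smooth Hamiltonian on $\R^4$, and let $M$ be a compact component of $\{H=H_0\}$ containing no critical points. An example is the bounded H\'enon--Heiles energy surface with $H_0=1/7$, which carries the maximizing orbits reported in \cite{OG}. The flow on $M$ preserves a smooth volume. The direction transverse to $M$ adds only a zero exponent, so the maximal LE is the same whether tangent vectors are taken in $M$ or in $\R^4$.

\begin{cor}
Suppose that the maximal LE on $M$ is positive. For every finite $r$ there are polynomials $q$, arbitrarily $C^r$-close to $1$ near $M$, such that $\tilde H=H_0+q\,(H-H_0)$ has the following property. For every smooth Hamiltonian sufficiently $C^4$-close to $\tilde H$ near $M$, the maximal LE on the continuation of $M$ is attained on one hyperbolic periodic orbit and by no other ergodic measure. In particular, this behavior holds on a $C^\infty$-open and dense subset of the Hamiltonians near $H$.
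\end{cor}

\begin{proof}
On $M$, the vector field of $\tilde H$ is $q$ times that of $H$. Take $\tau$ from Theorem~\ref{main}, extend $1/\tau$ smoothly, and approximate it by a polynomial $q$. Being locked is an open condition, so the field of $\tilde H$ on $M$ is locked. A $C^4$-close Hamiltonian has an energy surface that is a graph over $M$, and its field pulls back to a $C^3$-close field on $M$. Finally, positivity of the maximal LE persists near $H$ by Proposition~\ref{aux}, so the same argument applies to every nearby Hamiltonian.
\end{proof}

\section{Conclusions}\label{sec:con}

We have shown that a positive maximal LE of a volume-contracting three-dimensional flow, or of a Hamiltonian flow on a compact regular three-dimensional energy surface, is generically attained on an equilibrium or a periodic orbit. The perturbations can be small in every derivative, and the resulting systems can be taken to be polynomial. For such a system, on a state space satisfying the hypotheses of \cite{OG}, the sum-of-squares bounds converge to the exponent of a single orbit. Confirming sharpness by finding that orbit is therefore possible in principle.

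Several questions remain. Our perturbations need not preserve the degree of a polynomial system, its symmetries, or the splitting of a Hamiltonian into kinetic and potential energy. So the results do not identify the maximizer of the H\'enon--Heiles system itself. Changes of speed leave the Lyapunov dimension unchanged, so Eden's conjecture needs a different family of perturbations. In higher dimensions a maximizing measure can have additional zero exponents, and the argument of Section~\ref{sec:loc} no longer produces hyperbolicity.

\appendix
\section*{Appendix}

\begin{proof}[Proof of Proposition~\ref{closing}]
Choose the neighborhood of $f$ so that the $C^3$ norms are bounded, $\dv f'\le\eta_0$, and complete orbits stay a fixed distance from $\partial M$. Constants multiplying $\eta_0$ in exponents will be absolute. Other constants may depend on $K$. Put
\[
n=\lfloor T\rfloor,\quad h=T/n\in[1,2],\quad p_k=(x_k,z_k)=\varphi_{kh}p,\quad d_k=\min(k,n-k).
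\]

\emph{Triangular form.} Complete $z_k$ to an orthonormal basis $z_k,e_k,e_k'$ with $f'(x_k)$ in the span of $z_k$ and $e_k$. In these bases the derivative of the time-$h$ map on $M$ is triangular. Its diagonal entries $a_k,c_k,b_k$ satisfy
\[
\log|a_k|=\int_{kh}^{(k+1)h}\Phi\,\rd t,\qquad |c_k|=\frac{w(p_{k+1})}{w(p_k)},\qquad |a_kb_kc_k|\le e^{\eta_0h}.
\]
In $T_{p_k}Z$ use the following five vectors, in order: the horizontal lifts of $e_k'$ and $z_k$, the vertical vectors corresponding to $e_k'$ and $e_k$, and the generator of the flow. This basis and its inverse have norms at most $C/w(p_k)\le Ce^{2\eta_0d_k}$. In these bases $L_k=D\varphi_h(p_k)$ is lower triangular, with diagonal
\[
b_k,\quad a_k,\quad b_k/a_k,\quad c_k/a_k,\quad 1,
\]
and its other entries are at most $Ce^{2\eta_0d_k}$.

By \eqref{reg}, for $0\le j<k\le n$, both $\log|a_j\cdots a_{k-1}|-\beta h(k-j)$ and $\log|c_j\cdots c_{k-1}|$ have modulus at most $C+C\eta_0(d_j+k-j)$. So if $\eta_0$ is small, the products from $j$ to $k-1$ of $b$, $1/a$, $b/a$ and $c/a$ all have modulus at most
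\begin{equation}\label{prod}
Ce^{C\eta_0d_j}e^{-3\beta(k-j)/4}.
\end{equation}
The bases at $p_n$ and $p_0$ are $O(\delta)$-close up to signs. Identify them, and regard $k$ as an element of $\mathbb Z/n$. If $T_0$ is large, \eqref{prod} also holds for the periodically extended products, with $3\beta/4$ replaced by $3\beta/5$.

\emph{The linear problem.} Let $\theta=\beta/4$. Given $|r_k|\le e^{-2\theta d_k}$, consider the periodic system
\begin{equation}\label{lin}
v_{k+1}=L_kv_k+r_k,
\end{equation}
with an unknown multiple $s$ of the generator added at the last step. Solve for the components in order. For a contracting component, sum the forcing over the past. For the expanding component, sum it over the future. Since $|d_j-d_k|\le|j-k|$ and $2\theta<3\beta/5$, these sums converge by \eqref{prod}, and each stage reduces the decay exponent $2\theta$ by at most $C\eta_0$. Set the fifth component to zero at $k=\lfloor n/2\rfloor$, sum its forcing outward to both ends, and choose $s$ to cancel the mismatch there. For small $\eta_0$ this defines a linear solution operator with
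\[
\|(v,s)\|:=|s|+\max_ke^{\theta d_k}|v_k|\le C,
\]
uniformly in $n$.

\emph{The nonlinear problem.} Seek a periodic orbit through the points $\exp_{p_k}v_k$, taking time $h+s$ for the last step. The equations have the form \eqref{lin}, with $r_k$ depending on $(v,s)$. The flow on $Z$ is $C^2$. So on the ball $\|(v,s)\|\le\rho$, the remainder has size at most $C(\delta+\rho^2)$ in the norm $\max_ke^{2\theta d_k}|r_k|$, and its Lipschitz constant is at most $C(\delta+\rho)$. The terms involving $\delta$ occur only at the last step. For small $\delta_0$, the contraction mapping theorem gives a solution with $\|(v,s)\|\le C\delta$. The exponential weights yield the asserted distance bounds. Finally, the mean of $\Phi$ on the periodic orbit is at most $\mu^*(f')$, and $\Phi$ is Lipschitz. This gives \eqref{loop}.
\end{proof}

\end{document}
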